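\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\one}{\mathbf{1}}

\title{Cellular Automata, \L{}ukasiewicz Formulae of Optimal Length,\\ and Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and B\"olcskei showed that the transition function of every cellular automaton (CA) is expressed by a formula in Rational \Luka logic, and hence by a deep ReLU network. We determine, up to absolute constants, how large the formula has to be. For every number of states $k\ge2$ and every neighborhood size $n\ge2$, each transition function has a formula with $O(k^n/n)$ occurrences of variables, and almost all transition functions require this many. The formula yields a tree-shaped ReLU network with $O(k^n/n)$ neurons, $O(n\log k)$ layers, and weights in $[-1,1]$, whose size is optimal among tree-shaped networks with these weights and bounded biases. For fixed $k$, our formulae are shorter by a factor of order at least $n/\log n$ than what $k$-valued \Luka logic permits. In particular, every Boolean function has a formula of length $O(2^n/n)$, below the Riordan--Shannon bound $2^n/\log n$ for Boolean formulae. The proof stores the transition table in very small truth values and amplifies them at a cost of only a constant factor in length.
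\end{abstract}

\section{Introduction}

A neural network trained on the evolution of a cellular automaton (CA) holds the rule of the automaton in its weights. Zhang and B\"olcskei \cite{ZB} proposed many-valued logic as a language in which to write such rules down. Their representation theorem states that every CA transition function is given by a term of divisible many-valued (DMV) algebra, that is, by a formula in Rational \Luka logic \cite[Proposition~2.4]{ZB}. Replacing connectives by neurons then gives a ReLU network that realizes the transition function \cite[Theorem~3.6]{ZB}.

Neither statement comes with a bound on size, and a logical description is of use only if it is not too long. In this paper we ask how long it has to be. We answer this question, up to absolute constants, for all state sets and all neighborhoods of at least two cells simultaneously.

\textit{Notation:} $\one_S$ is the indicator function of the set $S$, $\log$ is the binary logarithm, and $\rho(x)=\max\{0,x\}$. All constants implied by $O$, $\Omega$, and $\Theta$ are absolute. In particular, they depend on neither $n$ nor $k$.

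\subsection{Cellular automata and their formulae}

Following \cite{ZB}, a CA with $k\ge2$ states has the state set
\[
K=\{0,\gamma,2\gamma,\dots,1\},\qquad \gamma=\frac1{k-1},
\]
a neighborhood $\{z_1,\dots,z_n\}\subset\mathbb Z^d$ with $z_1=0$, and a transition function $f:K^n\to K$. In one time step, a configuration $c:\mathbb Z^d\to K$ is replaced by $z\mapsto f(c[z+z_1],\dots,c[z+z_n])$. We assume throughout that $n\ge2$, so that cells interact.

DMV terms are formed from variables and $0$ by the operations
\[
\lnot x=1-x,\qquad x\oplus y=\min\{1,x+y\},\qquad \delta_ix=x/i\quad(i\in\mathbb N)
\]
on $[0,1]$. As in \cite{ZBextract}, the \emph{length} of a term is the number of occurrences of variables in it. A term or a network \emph{realizes} $f$ if it agrees with $f$ on $K^n$. Our main result, contained in Theorems~\ref{thm:main} and~\ref{thm:lower}, is that
\begin{equation}\label{eq:main}
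\max_{f:K^n\to K}\ \min\{\text{length of }\tau:\ \tau\text{ realizes }f\}=\Theta\!\left(\frac{k^n}{n}\right)
\qquad\text{for all }n,k\ge2 .
\end{equation}
The lower bound holds for all but a fraction $k^{-k^n/2}$ of the transition functions. Both bounds also hold for the size of ReLU networks that have the tree shape of a formula (Definition~\ref{def:tree}).

The upper bound does not depend on long constants. The numbers in our terms have $O(n\log k)$ bits, so the resulting network is specified by $O(k^n\log k)$ bits in total, the same order as the transition table. The absolute constants we obtain are large, and we have not tried to optimize them.

\subsection{A binary example}\label{sec:example}

Truth values outside $K$ help even when $K=\{0,1\}$. Write $x\ominus y=\lnot(\lnot x\oplus y)=\max\{0,x-y\}$, consider the set $S=\{100,011\}\subset\{0,1\}^3$, and put
\[
a=\delta_2x_1\oplus\delta_4x_2\oplus\delta_8x_3,\qquad
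w=\left(\tfrac38\ominus x_1\right)\oplus\left(\tfrac12\ominus\lnot x_1\right).
\]
The term $a$ encodes the input as a number. The term $w$ reads only $x_1$, which suffices to tell the elements of $S$ apart, and returns the code of the one element that the input could be. Hence $(w\ominus a)\oplus(a\ominus w)$ vanishes exactly on $S$. In general, this device costs a bounded number of variable occurrences per element of $S$, although each element carries $n$ bits.

The drawback is that the value outside $S$ may be as small as $2^{-n}$. Every connective is $1$-Lipschitz in each argument, and the obvious way to enlarge a small value is to add up copies of the term, here $2^n$ of them. This destroys the saving. We shall instead add many \emph{different} terms with small values, each carrying its own share of the table, and arrange that they reinforce each other at every input.

\subsection{Previous work}

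The representation theorem in \cite{ZB} rests on McNaughton's theorem \cite{McN} and its extension to Rational \Luka logic \cite{Gerla}. The connection between this logic and neural networks goes back to Amato, Di Nola, and Gerla \cite{ADG}. Later work concerns the translation of a given network into logic \cite{ZBextract,HKT} and the equivalence of networks \cite{ZBident}. Preto and Finger \cite{PF} obtain translations of polynomial size by using auxiliary variables and side constraints, so that the result is not a single term. We know of no earlier determination of the quantity in \eqref{eq:main}, even for $k=2$ or for $n=2$.

The closest results are classical. Riordan and Shannon \cite{RS} and Lupanov \cite{Lup} showed that the hardest Boolean functions have Boolean formulae of optimal length $(1+o(1))2^n/\log n$. Zakharova \cite{Zak} treated formulae over a special basis of $k$-valued logic. For fixed $k$, \Luka formulae that compute within $K$ cannot go below the order $k^n/\log n$ (Proposition~\ref{prop:finite}). Bases of continuous functions were studied by Gashkov \cite{Gas} and by Tur\'an and Vatan \cite{TV}. Vegner and Gashkov \cite{VG} realize all Boolean functions by formulae of size $O(2^{n/2})$ over $\{x-y,xy,|x|\}\cup[0,1]$. That basis contains the multiplication of unbounded real numbers, and by \eqref{eq:main} no such bound holds for the \Luka connectives.

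ReLU networks with unrestricted topology and precision can memorize $N$ separated points with about $\sqrt N$ parameters, up to logarithmic factors \cite{VYS}; see also \cite{YY}. These constructions extract bits from long numbers by reusing intermediate results, which a formula cannot do. Our optimality claims do not extend to such networks.

The proofs borrow several ideas. Grouping the rows of a table by their patterns is Lupanov's method \cite{Lup}. The look-up in Section~\ref{sec:example} is that of a PATRICIA trie \cite{Mor}. The barrier potential in Appendix~\ref{app:balance} is adapted from the online vector balancing of Bansal and Spencer \cite{BS}. Lemma~\ref{lem:frame} is a weak Kashin representation in the sense of \cite{LV}, which we derive from a bent function \cite{Rot} and a small-bias set \cite{NN}. The lower bounds are counting arguments in the manner of \cite{RS}. The new ingredient is the use of balancing and of redundant expansions to amplify truth values inside a formula.

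\subsection{Outline of the paper}

Section~\ref{sec:terms} constructs the terms, by one method for large neighborhoods and by another for small ones. Section~\ref{sec:nets} turns them into feedforward and recurrent networks. Section~\ref{sec:lower} proves the lower bounds. Two lemmata that do not involve logic are proved in the appendices.

\section{Short formulae for cellular automata}\label{sec:terms}

\subsection{Terms and masks}

We use the same symbol for a term and its term function. A term without variables is called a \emph{constant}. Every rational number in $[0,1]$ is a constant, namely a sum of copies of some $\delta_i\lnot0$.

\begin{defn}
An occurrence of $\oplus$ is \emph{proper} if both of its arguments contain variables. The \emph{height} of a term is the largest number of proper occurrences of $\oplus$ on a path from the root to a leaf. A term has \emph{denominator} $D\in\mathbb N$ if its maximal constant subterms are multiples of $1/D$ and if, outside these subterms, $\delta_i$ is applied only directly to variables and only with $i\mid D$.
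\end{defn}

Sums $\bigoplus_{j=1}^m\tau_j$ are always bracketed in a balanced way, so they increase the height by at most $\lceil\log m\rceil$. The operation $\ominus$ uses each argument once. For a constant $A$, the term
\[
[\tau]_A:=A\ominus(A\ominus\tau)=\min\{A,\tau\}
\]
has the same length and height as $\tau$.

\begin{defn}
Let $S\subset\mathcal D\subset[0,1]^n$, and let $A\in(0,1]$ be rational. An \emph{$A$-mask for $S$ in $\mathcal D$} is a term that is $0$ on $S$ and at least $A$ on $\mathcal D\setminus S$.
\end{defn}

The following three facts are immediate.
\begin{enumerate}
\item[(M1)] If $\mu$ is an $A$-mask for $S$, then $[\tau]_A\ominus\mu=\min\{A,\tau\}\one_S$ on $\mathcal D$.
\item[(M2)] If $\mu$ is an $A$-mask for $S$, then $A\ominus\mu$ is one for $\mathcal D\setminus S$. A $\oplus$-sum of $A$-masks is an $A$-mask for the intersection. Thus unions and intersections have masks whose length is the sum of the given lengths.
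\item[(M3)] Let $I=[\alpha,\beta]\subset[0,1]$ have rational endpoints. Suppose that, for every $x\in\mathcal D$, the coordinate $x_i$ lies in $I$ or has distance at least $g>0$ from $I$. Then the sum of $\lceil A/g\rceil$ copies of $(\alpha\ominus x_i)\oplus(x_i\ominus\beta)$ is an $A$-mask for $\{x\in\mathcal D:x_i\in I\}$ of length $2\lceil A/g\rceil$.
\end{enumerate}

We now give the general form of the example in Section~\ref{sec:example}.

\begin{lem}\label{lem:trie}
Every $S\subset K^m$ has a $k^{-m-1}$-mask in $K^m$ of length at most $4|S|+2m$, height $O(m\log k)$, and denominator $(k-1)k^m$.
\end{lem}

\begin{proof}
For $S=\emptyset$ take the constant $1$. Otherwise let $a=\bigoplus_{i=1}^m\delta_{k^i}x_i$. If $x_i=j_i\gamma$ with $0\le j_i<k$, then $a(x)=\gamma\sum_ij_ik^{-i}<\gamma$. The values of $a$ at distinct points of $K^m$ therefore differ by at least $\gamma k^{-m}\ge k^{-m-1}$.

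We construct a term $w_S$ of length $2(|S|-1)$ that maps $K^m$ into $a(S)$ and agrees with $a$ on $S$. If $S=\{s\}$, let $w_S$ be the constant $a(s)$. Otherwise, choose a coordinate $x_i$ that is not constant on $S$. Let $\theta$ be the largest element of $K$ not exceeding the mean of the smallest and the largest value of $x_i$ on $S$. The sets $S_0=\{x\in S:x_i\le\theta\}$ and $S_1=\{x\in S:x_i\ge\theta+\gamma\}$ are nonempty and partition $S$. Put
\[
w_S=\bigl(w_{S_0}\ominus(x_i\ominus\theta)\bigr)\oplus\bigl(w_{S_1}\ominus((\theta+\gamma)\ominus x_i)\bigr).
\]
On $K^m$ we have $w_{S_0},w_{S_1}<\gamma$. Hence $w_S$ equals $w_{S_0}$ if $x_i\le\theta$ and equals $w_{S_1}$ otherwise, so it has the required properties. Each split at least halves the diameter of the set in one coordinate, so the recursion has depth at most $m\lceil\log k\rceil$.

The term $(w_S\ominus a)\oplus(a\ominus w_S)=|w_S-a|$ is the desired mask.
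\end{proof}

\subsection{Large neighborhoods}

The next lemma provides the amplification. It builds an arbitrary sign matrix with $M$ columns from $O(M)$ matrices of rank at most one whose entries are only of order $M^{-1/2}$, and it keeps all partial sums bounded. A \emph{product sign function} on $Y=Y_1\times\dots\times Y_8$ is a function of the form $h(y)=\prod_{i=1}^8h^{(i)}(y_i)$ with $h^{(i)}:Y_i\to\{-1,1\}$.

\begin{lem}\label{lem:balance}
Let $X$ and $Y=Y_1\times\dots\times Y_8$ be nonempty finite sets with $|X|\le|Y|=M$. Put $R=\lceil\sqrt M\rceil$ and $\varepsilon=2^{-17}/R$. For every $G:X\times Y\to\{-1,1\}$ there are $T=O(M)$, functions $c_1,\dots,c_T:X\to\{-1,0,1\}$, and product sign functions $h_1,\dots,h_T$ such that
\[
s_t(x,y)=\varepsilon\sum_{j=1}^tc_j(x)h_j(y)
\]
satisfies $|s_t|<3$ for $0\le t\le T$ and $G\,s_T>1$, everywhere on $X\times Y$.
\end{lem}

\begin{proof}
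The proof is given in Appendix~\ref{app:balance}.
\end{proof}

\begin{lem}\label{lem:large}
Let $n\ge40$ and $k\ge2$. Every $f:K^n\to K$ is realized by a term of length $O(k^n/n)$, height $O(n\log k)$, and denominator $k^{O(n)}$.
\end{lem}

\begin{proof}
Put $b=\lfloor n/4\rfloor\ge10$, $X=K^b$, $Y=K^{n-b}$, $B=|X|$, and $M=|Y|\ge B^3$. Since $n-b\le3b+3$, the variables of $Y$ can be divided into eight groups of at most $(3b+10)/8\le b/2$ variables each. This defines $Y_1,\dots,Y_8$. With $R$ and $\varepsilon$ as in Lemma~\ref{lem:balance}, set
\[
q=\left\lfloor\tfrac14\log_3B\right\rfloor,\qquad \eta=\varepsilon/32,\qquad A=k^{-b-1}.
\]
Then $1\le q\le3^q\le B^{1/4}$, $q=\Theta(n\log k)$, and
\begin{equation}\label{eq:small}
2q\eta\le q/R\le B^{-5/4}\le A.
\end{equation}
We first fix $G:X\times Y\to\{-1,1\}$ and realize $\one_{\{G=1\}}$. Take $c_t$ and $h_t$ from Lemma~\ref{lem:balance}. After appending steps with $c_t=0$, we may assume that $q\mid T$, still with $T=O(M)$. For an interval $I\subset\{1,\dots,T\}$, define the function
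\[
\sigma_I(x,y)=\tfrac12+\eta\sum_{t\in I}c_t(x)h_t(y).
\]
The bound on the partial sums gives $|\sigma_I-\frac12|<\frac6{32}$, so $\sigma_I$ takes values in $[\frac14,\frac34]$.

\emph{Step 1: Intervals of $q$ indices.} Each of the sets $\{h_t=1\}$ and $\{h_t=-1\}$ is a union of $2^7$ intersections of eight sets, each of which depends on one group of variables. By Lemma~\ref{lem:trie} and (M2), it has an $A$-mask of length $O(\sqrt B)$. The function $\eta(1+ph_t)$ is constant for $p=0$ and equals $2\eta\one_{\{h_t=p\}}$ for $p=\pm1$. By (M1) and \eqref{eq:small}, it has a term of length $O(\sqrt B)$.

Let $|I|=q$. For each pattern $p\in\{-1,0,1\}^I$, summing these terms gives a term
\[
Z_p(y)=\eta\sum_{t\in I}\bigl(1+p_th_t(y)\bigr)
\]
of length $O(q\sqrt B)$. By \eqref{eq:small}, its values lie in $[0,A]$, and in particular the sum is not truncated. Let $\mu_p$ be the $A$-mask that Lemma~\ref{lem:trie} provides for
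\[
S_p=\{x\in X:c_t(x)=p_t\text{ for all }t\in I\}.
\]
The sets $S_p$ partition $X$. Therefore, on $X\times Y$,
\[
\sigma_I=\left(\tfrac12-q\eta\right)\oplus\bigoplus_p\,(Z_p\ominus\mu_p).
\]
The length of this term is at most $4B+3^q\bigl(2b+O(q\sqrt B)\bigr)=O(B)$.

\emph{Step 2: Summation.} For disjoint adjacent intervals $I$ and $J$, we have
\[
\sigma_{I\cup J}=\left(\sigma_I\ominus\tfrac14\right)\oplus\left(\sigma_J\ominus\tfrac14\right),
\]
because all three functions take values in $[\frac14,\frac34]$. Divide $\{1,\dots,T\}$ into $T/q$ intervals of $q$ indices and merge them along a balanced binary tree. This gives a term $\sigma=\frac12+s_T/32$. The sum of $32$ copies of $\sigma\ominus\frac12$ equals $\min\{1,\max\{0,s_T\}\}=\one_{\{G=1\}}$. Its length is
\[
O(BT/q)=O\!\left(\frac{k^n}{n\log k}\right).
\]

\emph{Step 3: Binary digits.} Write $f=\gamma\sum_{0\le i<\lceil\log k\rceil}2^if_i$ with $f_i:K^n\to\{0,1\}$, and let $\tau_i$ be the term for $f_i$ from Step~2. Since $2^i\gamma\le1$ and $f\le1$, the term $\bigoplus_i[\tau_i]_{2^i\gamma}$ realizes $f$. It has length $O(k^n/n)$.

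All masks have height $O(n\log k)$. The sums over $I$, over patterns, over intervals, and over digits add $O(\log q+q+\log T+\log k)=O(n\log k)$ to the height. The term has denominator $2^{22}R(k-1)k^{b+1}=k^{O(n)}$.
\end{proof}

\subsection{Small neighborhoods}

For bounded $n$, the decisive case is $n=2$. Here we split the grid $K^2$ repeatedly into coarser subgrids. Done directly, each of the $\log k$ rounds costs order $k^2$. The main part of this cost is proportional to the size of the values being selected, so we shrink the values from round to round. The next lemma does this while barely increasing their number.

\begin{lem}\label{lem:frame}
Let $r\ge4$ be an integer and let $Y$ be a set of $Q=2^{8r}$ elements. There is a list of subsets $S_1,\dots,S_U\subset Y$, with $U\le(1+2^{1-2r})Q$, such that every $v:Y\to[-A,A]$, $A>0$, can be written as
\[
v=\sum_{u=1}^Uc_u\one_{S_u},\qquad |c_u|\le2^{2-r}A.
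\]
If the values of $v$ are multiples of $1/D$, the $c_u$ can be taken to be multiples of $1/(DQ^2)$.
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app:frame}.
\end{proof}

\begin{lem}\label{lem:two}
Every $f:K^2\to K$ is realized by a term of length $O(k^2)$ and height $O(\log k)$, with a denominator $k^{O(1)}$ that is a multiple of $k-1$ and does not depend on $f$.
\end{lem}

\begin{proof}
For rational $p\in(0,1]$, a \emph{$p$-comb} with offset $\alpha\in\mathbb Q$ consists of the nonempty sets among
\[
I_i=\left[\alpha+ip,\ \alpha+\left(i+\tfrac12\right)p\right]\cap[0,1],\qquad i\in\mathbb Z,
\]
called its \emph{teeth}. There are at most $3/p$ teeth, at mutual distance at least $p/2$. Two $p$-combs determine a \emph{$p$-array}, whose \emph{tiles} are the products of a tooth of the first with a tooth of the second.

For rational $A\in(0,1]$, let $\Lambda(p,A)$ be the least $L$ with the following property: for every $p$-array and every assignment of rational values in $[0,A]$ to its tiles, some term of length at most $L$ takes the assigned value throughout each tile. Put $\kappa(p,A)=p^2\Lambda(p,A)$. We bound $\kappa$ by explicit constructions, and examine the height and the denominator of the resulting term at the end.

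All masks are taken in the union of the tiles of the array under consideration. A \emph{product set} is the product of a union of teeth of the first comb with a union of teeth of the second. By (M2) and (M3), it has an $A$-mask of height $O(\log(2/p))$ and length at most
\begin{equation}\label{eq:mask}
2\cdot\frac3p\cdot2\left(\frac{2A}p+1\right)\le\frac{24(A+p)}{p^2}.
\end{equation}
If $p>1/2$, there are at most $36$ tiles. Applying (M1) to one constant per tile and summing shows that $\kappa(p,A)=O(1)$ in this case.

\emph{Step 1: Coarser arrays.} Let $b\in\mathbb N$ satisfy $2bp\le1$. Write the index of a tooth as $i=2bi'+be+y$ with $e\in\{0,1\}$ and $0\le y<b$. Then $I_i$ is contained in tooth $i'$ of the $2bp$-comb with offset $\alpha+ebp$. Doing this in both coordinates divides the tiles into four \emph{classes} $e\in\{0,1\}^2$. The tiles of class $e$ lie in the tiles of a $2bp$-array, which we call \emph{blocks}. Within a block, they are distinguished by their \emph{position} $y\in\{0,\dots,b-1\}^2$. Positions that are missing at the boundary of the square are assigned the value $0$. Each class is a product set, and so is the union of all tiles with a given class and position.

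\emph{Step 2: Plain splitting.} Take $b=1$. For each class $e$, realize its values by a term $\tau_e$ on the corresponding $2p$-array, and let $\mu_e$ be an $A$-mask for the class. Then $\bigoplus_e([\tau_e]_A\ominus\mu_e)$ takes all the assigned values. By \eqref{eq:mask},
\[
\kappa(p,A)\le\kappa(2p,A)+96(A+p)\qquad\text{for }p\le\tfrac12 .
\]
Iterating until the pitch $p$ exceeds $1/2$ gives
\begin{equation}\label{eq:plain}
\kappa(p,A)\le96A\log(1/p)+O(1).
\end{equation}

\emph{Step 3: Splitting with shrinking values.} Take $r\ge4$, $b=2^{4r}$, $Q=b^2$, and $A'=2^{3-r}A$. Assume that $2bp\le1$ and $2QA'\le1$. Apply Lemma~\ref{lem:frame} to the values in each block, regarded as a function of the position. For each class $e$ and each $u\le U$, the numbers $c_u+A'/2\in[0,A']$ form an assignment of values to the blocks of that class. Let $\tau_{e,u}$ realize it. Let $\mu_{e,u}$ be an $A'$-mask for the tiles of class $e$ with position in $S_u$. These tiles form a union of at most $Q$ product sets. Consider
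\[
\Bigl(\bigoplus_{e,u}\bigl([\tau_{e,u}]_{A'}\ominus\mu_{e,u}\bigr)\Bigr)\ominus
\Bigl(\bigoplus_{e,u}\bigl(\tfrac{A'}2\ominus\mu_{e,u}\bigr)\Bigr).
\]
On any tile, each of the two sums has at most $U\le2Q$ nonzero summands, all at most $A'$, so neither sum is truncated. On a tile with position $y$, their difference is $\sum_uc_u\one_{S_u}(y)$, which is the assigned nonnegative value. By \eqref{eq:mask},
\[
\Lambda(p,A)\le4U\Lambda(2bp,A')+8U\cdot\frac{24Q(A'+p)}{p^2},
\]
and hence
\begin{equation}\label{eq:shrink}
\kappa(p,A)\le(1+2^{1-2r})\,\kappa(2bp,A')+384\,Q^2(A'+p).
\end{equation}

\emph{Step 4: Choice of parameters.} For $j\ge0$, put $r_j=j+4$, $b_j=2^{4r_j}$, $Q_j=b_j^2$, and
\[
p_0=\gamma,\qquad p_{j+1}=2b_jp_j,\qquad A_{j+1}=2^{3-r_j}A_j .
\]
Then $A_j=2^{-j(j+1)/2}A_0$, whereas $Q_j$ grows only exponentially. We can thus fix an absolute constant $A_0$, a negative power of $2$, such that $\sum_{j\ge0}Q_j^2A_{j+1}\le1/2$.

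Let $J\ge0$ be the first index with $Q_J^2p_J>1$. For $j<J$, we have $2b_jp_j\le Q_j^2p_j\le1$ and $2Q_jA_{j+1}\le1$, so \eqref{eq:shrink} applies to $(p_j,A_j)$ with $r=r_j$. The numbers $Q_j^2p_j$ at least double from one index to the next, whence $\sum_{j<J}Q_j^2p_j\le2$. Since $\prod_j(1+2^{1-2r_j})\le2$, we obtain
\[
\kappa(\gamma,A_0)\le2\kappa(p_J,A_J)+2\cdot384\cdot\left(\tfrac12+2\right).
\]
Moreover, $A_J\log(1/p_J)\le16r_JA_J=O(1)$, so \eqref{eq:plain} gives $\kappa(p_J,A_J)=O(1)$. It follows that $\Lambda(\gamma,A_0)=O(k^2)$.

The points of $K^2$ lie in distinct tiles of the $\gamma$-array with offsets $0$. The construction therefore yields a term of length $O(k^2)$ that equals $A_0f$ on $K^2$. The sum of $1/A_0$ copies of it realizes $f$.

Finally, $p_J\le1$ implies $\prod_{j<J}Q_j\le k^2$. Round $j$ of Step~3 adds $O(\log Q_j)$ to the height, each of the at most $\log k$ rounds of Step~2 adds $O(1)$, and all masks have height $O(\log k)$. The total height is thus $O(\log k)$. The endpoints of all teeth are multiples of $\gamma/2$. By Lemma~\ref{lem:frame} and induction, $A_j$ and the values assigned at the start of round $j$ are multiples of $\gamma A_0\prod_{i<j}Q_i^{-2}$. Hence the term has denominator $2(k-1)A_0^{-1}\prod_{j<J}Q_j^2=k^{O(1)}$.
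\end{proof}

We can now state the quantitative form of \cite[Proposition~2.4]{ZB}.

\begin{prop}\label{prop:term}
For all $n,k\ge2$, every transition function $f:K^n\to K$ is realized by a DMV term of length $O(k^n/n)$, height $O(n\log k)$, and denominator $k^{O(n)}$.
\end{prop}

\begin{proof}
Lemmata~\ref{lem:large} and~\ref{lem:two} cover $n\ge40$ and $n=2$. For $2<n<40$ we use induction on $n$. For $s\in K$, let $\tau_s$ realize $f(\,\cdot\,,s)$, and let $\mu_s$ be the $1$-mask for $\{x_n=s\}$ in $K^n$ from (M3), which has length $2(k-1)$. Then
\begin{equation}\label{eq:mux}
\bigoplus_{s\in K}(\tau_s\ominus\mu_s)
\end{equation}
realizes $f$. If the $\tau_s$ have length at most $L$, this term has length at most $kL+2k^2$. The height grows by $O(\log k)$, and the denominator from Lemma~\ref{lem:two} is unchanged. As $n$ is bounded, the resulting length is $O(k^n)=O(k^n/n)$.
\end{proof}

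\section{Tree networks realize cellular automata}\label{sec:nets}

\subsection{From terms to ReLU networks}

A ReLU network with $\ell$ layers is a map $W_\ell\circ\rho\circ W_{\ell-1}\circ\dots\circ\rho\circ W_1$, where the $W_j$ are affine and $\rho$ acts on each component. Its \emph{size} is the number of nonzero weights. As in \cite{ZB}, there are no connections that skip layers, so the inputs have to be passed along by neurons.

\begin{defn}\label{def:tree}
A \emph{relay} is a hidden neuron with bias $0$ whose only nonzero incoming weight equals $1$ and comes from an input or from another relay. A \emph{tree network} is a ReLU network with one output, real weights in $[-1,1]$, and real biases in $[-5,5]$, in which every hidden neuron other than a relay has at most one nonzero outgoing weight.
\end{defn}

On $[0,1]^n$, a relay reproduces an input coordinate. Like a formula, a tree network may thus read its inputs often but uses every intermediate result only once.

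To pass from terms to networks, we first merge consecutive unary operations. A \emph{clamp} is a function on $[0,2]$ of the form
\[
t\mapsto\min\{u,\max\{l,\lambda t+\nu\}\},\qquad 0\le l\le u\le1,\quad|\lambda|\le1,\quad-2\le\nu\le3 .
\]

\begin{lem}\label{lem:normal}
A term of length $L\ge1$ and height $H$ is equivalent on $[0,1]^n$ to a binary tree with $L$ leaves and height $H$, in which each leaf applies a clamp to a variable and each inner node applies a clamp to the sum of the values of its two children. If the term has denominator $D$, then all parameters of the clamps are multiples of $1/D$, and $\lambda=\pm1$ at inner nodes.
\end{lem}

\begin{proof}
Variables and proper occurrences of $\oplus$ give the nodes, each initially with the clamp $(l,u,\lambda,\nu)=(0,1,1,0)$. The remaining operations are $\lnot$, $\delta_i$, and $\oplus$ with a constant $c$. Applied after a clamp, they change its parameters to
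\[
(1-u,1-l,-\lambda,1-\nu),\qquad \tfrac1i(l,u,\lambda,\nu),\qquad (l\oplus c,u\oplus c,\lambda,\nu+c),
\]
respectively. If $\nu$ leaves $[-2,3]$, we replace it by the nearest endpoint. This does not change the function, because $|\lambda t|\le2$. The last assertion can be read off from these rules.
\end{proof}

\begin{lem}\label{lem:net}
A term of length $L\ge1$ and height $H$ agrees on $[0,1]^n$ with a tree network that has $2H+3$ layers and consists of $2nH$ relays, at most $4L$ further hidden neurons, and at most $5L$ nonzero weights besides those entering these relays. If the term has denominator $D$, all weights and biases are multiples of $1/D$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:normal}. To a node with argument $t$ we assign the two neurons
\[
\alpha=\rho(\lambda t+\nu-l),\qquad\beta=\rho(u-l-\alpha).
\]
The value of the node is then $u-\beta$. At a leaf, $t$ is a variable. At an inner node, $t=(u_1-\beta_1)+(u_2-\beta_2)$ in terms of the children, so that $\alpha$ has weights $-\lambda,-\lambda$ and bias $\lambda(u_1+u_2)+\nu-l\in[-5,5]$. The output is the value $u-\beta$ of the root.

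Place the neurons of a node at distance $j$ from the root in the hidden layers $2(H-j)+1$ and $2(H-j)+2$. Put $n$ relays into each of the first $2H$ hidden layers to supply the leaves. As there are $2L-1$ nodes, the stated counts follow.
\end{proof}

We arrive at the quantitative form of \cite[Theorem~3.6]{ZB}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every CA, in any dimension, with $k\ge2$ states and neighborhood size $n\ge2$, the transition function is realized by
\begin{enumerate}
\item a DMV term of length at most $Ck^n/n$ and height at most $Cn\log k$, and
\item a tree network with at most $Ck^n/n$ neurons, size at most $Ck^n/n$, and at most $Cn\log k$ layers, whose weights and biases have a common denominator of at most $k^{Cn}$.
\end{enumerate}
The term and the network agree on all of $[0,1]^n$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:net} to the term from Proposition~\ref{prop:term}. The number of relays it introduces is $O(n^2\log k)=O(k^n/n)$. If the term is a constant, a single affine layer suffices.
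\end{proof}

\subsection{The dynamics}

The same bound holds for the recurrent networks of \cite[Theorem~3.7]{ZB}. A ReLU network $\Phi:\mathbb R^n\to\mathbb R^n$ defines a recurrent network that maps $(c[z])_{z\ge0}$ to $(y[z])_{z\ge0}$ by
\[
(y[z],h[z])=\Phi(c[z],h[z-1]),\qquad h[-1]=0\in\mathbb R^{n-1}.
\]

\begin{cor}
For every $f:K^n\to K$, there is a network $\Phi$ of size $O(k^n/n)$ with $O(n\log k)$ layers such that $y[z]=f(c[z],\dots,c[z-n+1])$ for all $z\ge0$ and all $K$-valued sequences $c$, where $c[z]=0$ for $z<0$.
\end{cor}

\begin{proof}
As in \cite{ZB}, the hidden state serves as a shift register. Take the network from Theorem~\ref{thm:main}, extend its relays to the last hidden layer, and append $x_1,\dots,x_{n-1}$ to its output. By induction, $h[z]=(c[z],\dots,c[z-n+2])$, and the claim follows.
\end{proof}

\section{Optimality of the representations}\label{sec:lower}

\subsection{Arbitrary constants}

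There are infinitely many terms of a given length, and a continuum of tree networks of a given size. They can nevertheless be counted, because rounding errors in a tree network only add up.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n,k\ge2$, the following holds for all but a fraction $k^{-k^n/2}$ of the functions $f:K^n\to K$. Every tree network realizing $f$ has size greater than $ck^n/n$. Every DMV term realizing $f$ has length greater than $ck^n/n$, and hence height greater than $n\log k-\log(n/c)$.
\end{thm}

\begin{proof}
Let $1\le E\le k^n$ be an integer. Consider a tree network realizing some $f:K^n\to K$ that has at most $E$ nonzero weights, not counting those that enter relays. Delete all neurons from which no path of nonzero weights leads to the output. Replace each use of an input or a relay by a separate leaf labeled with the corresponding variable. What remains is a rooted tree with at most $E$ edges and at most $2E+1\le3E$ real parameters. Its leaves are variables or neurons without incoming edges.

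For all weights in $[-1,1]$, biases in $[-5,5]$, and inputs in $[0,1]^n$, every node has a value of modulus at most $5(E+1)\le10E$. Changing one parameter by at most $\eta$ therefore changes the value of one node by at most $10E\eta$. This change reaches the output along a single path, on which it cannot grow.

Round the parameters towards zero, one at a time, to multiples of $\eta=1/(60kE^2)$. The output changes by at most $30E^2\eta<\gamma/2$, so the rounded tree still determines $f$. There are at most $4^E$ ordered rooted trees with at most $E$ edges. The number of possible $f$ is thus at most
\[
4^E(n+1)^E(601kE^2)^{3E}\le k^{C_1nE}
\]
for an absolute constant $C_1\ge1$.

For $E=\lfloor k^n/(2C_1n)\rfloor$, this is at most $k^{k^n/2}$. If this value of $E$ is $0$, only the $k\le k^{k^n/2}$ constant functions occur. Since there are $k^{k^n}$ transition functions, the assertion on networks follows. By Lemma~\ref{lem:net}, every function realized by a term of length $L$ with $5L\le E$ has been counted as well. We may hence take $c=1/(10C_1)$. Finally, a term of height $H$ has length at most $2^H$.
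\end{proof}

\subsection{Constants from the state set}

Iterating \eqref{eq:mux} shows that every transition function is realized by a term built only from variables, constants in $K$, $\lnot$, and $\oplus$. We call these \emph{$K$-terms}. On $K^n$, all their subterms take values in $K$. Finer truth values are therefore not needed for a formula to exist. They are needed for it to be short, as the classical counting argument shows.

\begin{prop}\label{prop:finite}
For all but a fraction $k^{-k^n/2}$ of the functions $f:K^n\to K$, every $K$-term realizing $f$ has length $\Omega\bigl(k^n\log k/\log(nk)\bigr)$.
\end{prop}

\begin{proof}
For a $K$-term, the clamps in the proof of Lemma~\ref{lem:normal} satisfy $\lambda=\pm1$, $l,u\in K$, and $\nu\in\gamma\mathbb Z\cap[-2,3]$. There are at most $10k^3$ such clamps. For $L\ge1$, the $K$-terms of length at most $L$ hence realize at most
\[
k+(4n)^L(10k^3)^{2L}\le(nk)^{C_2L}
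\]
functions, with $C_2$ absolute. This is at most $k^{k^n/2}$ if $L\le k^n\log k/(2C_2\log(nk))$. Terms of length $0$ realize only $k$ functions.
\end{proof}

\begin{rem}
For fixed $k$, this bound has order $k^n/\log n$. By Theorem~\ref{thm:main}, Rational \Luka logic thus describes almost all CA more briefly than $K$-terms do, by a factor $\Omega(n/\log n)$. For $k=2$, the $K$-terms are the Boolean formulae over \texttt{OR} and \texttt{NOT}. Many-valued logic therefore gives asymptotically shorter descriptions than Boolean logic even for binary CA.
\end{rem}

\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Let $\psi(t)=(1-t^2)^{-2}$, and for $r\in(-1,1)^Y$ let
\[
\Psi(r)=\frac1M\sum_{y\in Y}\psi(r_y),\qquad g(r)=\bigl(\psi'(r_y)\bigr)_{y\in Y}.
\]
Call $h\in\{-1,1\}^Y$ \emph{good for $r$} if $|\langle g(r),h\rangle|\ge\frac12\|g(r)\|_2$. Put $T_0=2^{20}R^2$, so that
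\[
\frac2{T_0}=\frac{\varepsilon}{4R}\qquad\text{and}\qquad\frac1{T_0}=2^{14}\varepsilon^2 .
\]

\emph{Claim 1.} Suppose that $\Psi(r)\le2$, that $h$ is good for $r$, and that $d\in\mathbb R^Y$ satisfies $\|d\|_\infty\le2/T_0$. Then there is $c\in\{-1,1\}$ such that $r'=r+\varepsilon ch+d$ lies in $(-1,1)^Y$ and $\Psi(r')\le\Psi(r)+1/T_0$.

\begin{proof}
Write $g=g(r)$, choose $c$ with $c\langle g,h\rangle\le0$, and put $e=\varepsilon ch+d$. Then $\|e\|_\infty\le2\varepsilon$. Since $\|g\|_1\le R\|g\|_2$,
\begin{equation}\label{eq:linear}
\langle g,e\rangle\le-\tfrac\varepsilon2\|g\|_2+\tfrac\varepsilon4\|g\|_2=-\tfrac\varepsilon4\|g\|_2 .
\end{equation}
With $z=(1-t^2)^{-1}$, we have $\psi=z^2$, $\psi'=4tz^3$, and $\psi''=24z^4-20z^3\le24z^4$. Let $z_y=(1-r_y^2)^{-1}$. From $\sum_yz_y^2\le2M$ we get $z_y\le2R$. For $|\xi|\le2\varepsilon$, it follows that
\[
1-(r_y+\xi)^2\ge\frac1{z_y}-6\varepsilon\ge\frac1{2z_y}.
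\]
Hence $r'\in(-1,1)^Y$, and $\psi''\le384z_y^4$ between $r_y$ and $r'_y$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\psi(r'_y)\le\psi(r_y)+g_ye_y+768\,\varepsilon^2z_y^4 .
\end{equation}
If $z_y>2$, then $|r_y|>1/2$ and $|g_y|\ge2z_y^3$. Thus $z_y^4\le16+z_y|g_y|/2$ for every $y$. By the Cauchy--Schwarz inequality, $\sum_yz_y^4\le16M+R\|g\|_2$. Summing \eqref{eq:taylor} and using \eqref{eq:linear}, we obtain
\[
M\bigl(\Psi(r')-\Psi(r)\bigr)\le\left(768\,\varepsilon R-\tfrac14\right)\varepsilon\|g\|_2+12288\,\varepsilon^2M\le2^{14}\varepsilon^2M,
\]
because $\varepsilon R=2^{-17}$.
\end{proof}

\emph{Claim 2.} Let $h$ be the product sign function whose factors have independent uniformly random values $h^{(i)}(a)\in\{-1,1\}$. For every $r$, it is good for $r$ with probability at least $\pi_0=\frac9{16}3^{-8}$.

\begin{proof}
Let $g=g(r)$, which we may assume to be nonzero, and let $W=\langle g,h\rangle$. The variables $h(y)$, $y\in Y$, are orthonormal, so $\mathbb EW^2=\|g\|_2^2$. Write $W=\sum_{a\in Y_8}h^{(8)}(a)W_a$, where $W_a$ involves only the first seven factors. Conditioning on these factors and then using Minkowski's inequality gives
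\[
\mathbb EW^4\le3\,\mathbb E\Bigl(\sum_aW_a^2\Bigr)^2\le3\Bigl(\sum_a(\mathbb EW_a^4)^{1/2}\Bigr)^2 .
\]
By induction on the number of factors, $\mathbb EW^4\le3^8\|g\|_2^4$. The Paley--Zygmund inequality now yields
\[
\mathbb P\left(W^2\ge\tfrac14\mathbb EW^2\right)\ge\frac9{16}\,\frac{(\mathbb EW^2)^2}{\mathbb EW^4}\ge\pi_0 .\qedhere
\]
\end{proof}

We now choose $c_t$ and $h_t$ for $t=1,2,\dots$ in turn. Each $x\in X$ has a counter $j_x\in\{0,\dots,T_0\}$, initially $0$, and is called \emph{active} while $j_x<T_0$. We maintain the invariant
\begin{equation}\label{eq:inv}
r^x:=s_t(x,\cdot)-\frac{2j_x}{T_0}G(x,\cdot)\in(-1,1)^Y,\qquad\Psi(r^x)\le1+\frac{j_x}{T_0},
\end{equation}
which holds for $t=0$.

Give an active $x$ the weight $2^{T_0-j_x}$ and an inactive $x$ the weight $0$. By Claim~2 and averaging, there is a product sign function $h_{t+1}$ such that the active $x$ for which it is good for $r^x$ carry at least a fraction $\pi_0$ of the total weight. For each such $x$, choose $c_{t+1}(x)$ by Claim~1 with $d=-2G(x,\cdot)/T_0$, and increase $j_x$ by one. For all other $x$, put $c_{t+1}(x)=0$. This preserves \eqref{eq:inv} and multiplies the total weight by at most $1-\pi_0/2$.

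The total weight is initially $|X|2^{T_0}$. After $T=O(T_0+\log|X|)=O(M)$ steps it is below $1$, so no $x$ is active. By \eqref{eq:inv}, we have $|s_t|<3$ at all times and $|s_T-2G|<1$ at the end. The latter implies $G\,s_T>1$. \qed

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

Identify $Y$ with $\mathbb F_2^{4r}\times\mathbb F_2^{4r}$, and write its elements as $y=(y',y'')$. Let $\chi_a(y)=(-1)^{a\cdot y}$ and $\hat v(a)=Q^{-1}\sum_yv(y)\chi_a(y)$. Then $v=\sum_a\hat v(a)\chi_a$ and $\sum_a\hat v(a)^2\le A^2$.

Put $m=2^{6r}$. There are $t_1,\dots,t_m\in Y$ with
\begin{equation}\label{eq:bias}
\Bigl|\frac1m\sum_{i=1}^m\chi_a(t_i)\Bigr|\le2^{-2r}\qquad\text{for all }a\ne0 .
\end{equation}
Indeed, for independent uniform $t_i$, Hoeffding's inequality and a union bound show that \eqref{eq:bias} fails with probability at most $2^{8r+1}\exp(-2^{2r-1})<1$.

Let $\beta(y)=(-1)^{y'\cdot y''}$ and $g_i=\beta\chi_{t_i}$. Summing over $y''$ first shows that $\hat\beta=Q^{-1/2}\beta$. With $a^*=(a'',a')$, it follows that
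\[
\hat g_i(a)=Q^{-1/2}\beta(a+t_i)=Q^{-1/2}\beta(a)\beta(t_i)\chi_{a^*}(t_i).
\]
The matrix
\[
\Gamma(a,e)=\frac Qm\sum_{i=1}^m\hat g_i(a)\hat g_i(e)=\frac{\beta(a)\beta(e)}m\sum_{i=1}^m\chi_{(a+e)^*}(t_i)
\]
therefore has diagonal entries $1$ and, by \eqref{eq:bias}, off-diagonal entries of modulus at most $2^{-2r}$.

Given $v$, let $w(a)=\hat v(a)$ if $|\hat v(a)|>2^{-r}A$, and let $w(a)=0$ otherwise. Then $\|w\|_1\le2^rA^{-1}\sum_a\hat v(a)^2\le2^rA$. Define
\[
d_i=\frac Qm\sum_aw(a)\hat g_i(a),\qquad
d'_e=\hat v(e)-\sum_{i=1}^md_i\hat g_i(e)=\hat v(e)-\sum_aw(a)\Gamma(a,e).
\]
By the definition of $d'_e$,
\begin{equation}\label{eq:expansion}
v=\sum_{i=1}^md_ig_i+\sum_{e\in Y}d'_e\chi_e .
\end{equation}
The coefficients satisfy
\[
|d_i|\le\frac{\sqrt Q}m\|w\|_1\le2^{-r}A,\qquad
|d'_e|\le|\hat v(e)-w(e)|+2^{-2r}\|w\|_1\le2^{1-r}A .
\]
All the sign functions $g_i$ and $\chi_e$ equal $1$ at $y=0$. Subtracting the value of \eqref{eq:expansion} at $0$ thus gives
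\[
v=v(0)\one_Y-\sum_{i=1}^m2d_i\one_{\{g_i=-1\}}-\sum_{e\in Y}2d'_e\one_{\{\chi_e=-1\}} .
\]
Split the first summand into $2^r$ equal parts. The resulting list of sets does not depend on $v$ and has $2^r+m+Q\le(1+2^{1-2r})Q$ members. All coefficients have modulus at most $2^{2-r}A$.

If the values of $v$ are multiples of $1/D$, then $\hat v(a)$, $d_i$, and $d'_e$ are multiples of $1/(DQ)$, $2^{-2r}/(DQ)$, and $2^{-6r}/(DQ)$, respectively. Hence all coefficients are multiples of $1/(DQ^2)$. \qed

\begin{thebibliography}{99}

\bibitem{ADG} P. Amato, A. Di Nola, and B. Gerla, Neural networks and rational \Luka logic, \emph{Proceedings of NAFIPS}, 2002.

\bibitem{BS} N. Bansal and J. H. Spencer, On-line balancing of random inputs, \emph{Random Structures \& Algorithms} 57 (2020); arXiv:1903.06898.

\bibitem{Gas} S. B. Gashkov, The complexity of the realization of Boolean functions by schemes and formulas in bases consisting of continuous functions, \emph{Dokl. Akad. Nauk SSSR} 250 (1980), 782--787.

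\bibitem{Gerla} B. Gerla, Rational \Luka logic and DMV-algebras, \emph{Neural Network World} 11 (2001).

\bibitem{HKT} D. Heiman, A. Kuusisto, and E. Turunen, Neural networks as fuzzy logic formulas, arXiv:2605.03064, 2026.

\bibitem{Lup} O. B. Lupanov, On the complexity of the realization of functions of the algebra of logic by formulas, \emph{Problemy Kibernetiki} 3 (1960), 61--80.

\bibitem{LV} Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, \emph{IEEE Trans. Inform. Theory} 56 (2010), 3491--3501.

\bibitem{McN} R. McNaughton, A theorem about infinite-valued sentential logic, \emph{J. Symbolic Logic} 16 (1951), 1--13.

\bibitem{Mor} D. R. Morrison, PATRICIA---Practical algorithm to retrieve information coded in alphanumeric, \emph{J. ACM} 15 (1968), 514--534.

\bibitem{NN} J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications, \emph{SIAM J. Comput.} 22 (1993), 838--856.

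\bibitem{PF} S. Preto and M. Finger, A polynomial-size logical twin for neural networks, arXiv:2611.01146, 2026.

\bibitem{RS} J. Riordan and C. E. Shannon, The number of two-terminal series-parallel networks, \emph{J. Math. and Phys.} 21 (1942), 83--93.

\bibitem{Rot} O. S. Rothaus, On ``bent'' functions, \emph{J. Combin. Theory Ser. A} 20 (1976), 300--305.

\bibitem{TV} Gy. Tur\'an and F. Vatan, On the computation of Boolean functions by analog circuits of bounded fan-in, \emph{J. Comput. System Sci.} 54 (1997), 199--212.

\bibitem{VYS} G. Vardi, G. Yehudai, and O. Shamir, On the optimal memorization power of ReLU neural networks, \emph{ICLR}, 2022.

\bibitem{VG} Ya. V. Vegner and S. B. Gashkov, Realization of Boolean functions by formulas in continuous bases containing a continuum of constants, \emph{Math. Notes} 92 (2012), 166--175.

\bibitem{YY} X. Yang and Y. Yang, Memorization capacity of deep ReLU neural networks characterized by width and depth, arXiv:2603.09589, 2026.

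\bibitem{Zak} E. Yu. Zakharova, The realization of functions of the $P_k$ by formulae ($k\ge3$), \emph{Math. Notes} 11 (1972), 64--69.

\bibitem{ZB} Y. Zhang and H. B\"olcskei, Cellular automata, many-valued logic, and deep neural networks, arXiv:2404.05259, 2024.

\bibitem{ZBextract} Y. Zhang and H. B\"olcskei, Extracting formulae in many-valued logic from deep neural networks, arXiv:2401.12113, 2024.

\bibitem{ZBident} Y. Zhang and H. B\"olcskei, Complete identification of deep ReLU networks through \Luka logic, arXiv:2602.00266, 2026.

\end{thebibliography}

\end{document}
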